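# Privatizing the Sensitive Attribute Can Nearly Square the Sample Size Needed to Fit a Sparse Pricing Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Liu and Shi fit group-specific pricing rules from a randomized-response copy of the sensitive attribute. Their risk bound pays only a constant factor for the noise. We ask how much privatization can cost relative to the best procedure that sees the true attribute. We allow bounded losses and arbitrary statistical models, and consider proper learners, which must return rules from the prescribed class.

For a fixed privacy level, large $m$ and small $\alpha$, we construct a sparse linear classification problem in which coming within $\alpha$ of the risk attainable from $m$ true records requires order $m/(\alpha^2\ln(1/\alpha))$ records. The bound holds for every learner that is purely differentially private in the attribute, including a trusted party that sees its true values. For a fixed number of groups, it matches a known enumeration argument up to the logarithm. Thus a minimax rate $O(n^{-1/2})$ can deteriorate to $(n\ln n)^{-1/4}$, and never beyond $n^{-1/4}$. In contrast, under overlap, estimating a bounded premium in mean square is no harder than when a constant fraction of the attributes is revealed.

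*Keywords: Insurance pricing; Privatized sensitive attributes; Proper learning; Minimax lower bounds*

## 1 Introduction

Insurers often need pricing rules that use few rating factors and can be explained to a regulator. To remove indirect discrimination, they must also fit those rules to groups whose membership they cannot observe. Zhang, Liu and Shi (2025) address this difficulty by minimizing a corrected risk computed from privatized attributes. For fixed groups, their main bound has order $C_1\sqrt{VC(\mathcal F)/n}$, where $\mathcal F$ is the class of rules and $C_1$ measures the noise.

This bound depends on the size of $\mathcal F$, but a pricing problem may be much easier than its class suggests. A natural improvement would therefore say that whatever $m$ true records achieve, a constant multiple of $m$ privatized records also achieves. We show that this is false, and determine the best statement of this kind up to logarithmic factors.

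We make three contributions. First, for a fixed privacy level and number of groups, the largest possible gap between the minimax risks of proper learners with $n$ privatized and $m$ true records lies between
$$c\sqrt{\frac{m}{n\ln(n/m)}}\qquad\text{and}\qquad C\sqrt{\frac mn},$$
whenever $m$ is large and $n\ge 2m$. The lower bound is our main result. Second, for strongly noisy randomized response, we show that the gap also grows in proportion to $C_1$. Third, under overlap, we show that mean square estimation of the premium loses only a constant factor in sample size.

The construction has a simple mechanism. There are many weak rating factors. Some policyholders have only one active factor, and each such record reveals the sign of that factor's effect if its group is known. A rule built from $s$ correct signs has signal of order $\sqrt s$ times the individual effect. Privacy forces a constant fraction of these signs to be wrong. Further records of this type almost always concern other factors, and sparsity prevents the learner from compensating by using more of them. It must instead estimate the weak effects directly.

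Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 states the results, and Section 5 concludes. All proofs are in the Appendix.

## 2 Relation to Existing Literature

### 2.1 Fair Pricing with Private Attributes

Lindholm et al. (2022) introduced the discrimination-free price. Jagielski et al. (2019) studied fair learning with differential privacy in the sensitive attribute, and Mozannar et al. (2020) studied its local version. Zhang, Liu and Shi (2025) brought local privatization to pricing. Their guarantees use the VC dimension or, in the arXiv version, Rademacher complexity. We use their risk and mechanism.

### 2.2 Learning from Corrupted Data

Unbiased loss correction appears in Natarajan et al. (2013). Van Rooyen and Williamson (2015) extend it to general invertible corruptions. Their upper and lower bounds change only by constants under corruption, but they transfer particular bounds rather than the minimax risk itself.

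The closest general reduction is that of Hopkins et al. (2024), which builds on Beimel et al. (2013). It runs a learner on all labelings of $m$ records and validates the results on $O(m/\alpha^2)$ more. Lemma 4.1 is this argument combined with loss correction, and we claim no novelty for it. The familiar passage from realizable to agnostic learning costs a factor $1/\alpha$. We know of no earlier result showing that nearly the full factor $1/\alpha^2$ can be forced by randomized response or label privacy.

### 2.3 Lower Bounds and Channel Comparisons

Our use of records that occur only once follows the memorization examples of Feldman (2020) and Brown et al. (2021). The Gaussian part of our model resembles the weak-feature model of Donoho and Jin (2008). Bounding the correlation between a private sparse output and a random parameter is also the strategy of Steinke and Ullman (2017). Our contribution is to combine these ingredients so that memorized signs improve predictions on a constant fraction of the population.

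Theorem 4.5 uses the standard tensorization of less-noisy channel comparisons (Polyanskiy and Wu, 2015; Makur and Polyanskiy, 2018). Its first inequality is the usual comparison with an erasure channel. Overlap supplies the reverse inequality.

## 3 Pricing Framework and Problem Setup

### 3.1 Pricing Rules

A record $(X,D,Y)$ consists of non-sensitive features, a sensitive attribute $D\in[k]$ with $k\ge2$, and an outcome. A *problem* consists of a family $\mathcal P$ of laws, a class $\mathcal F$, and a loss $L$ with values in $[0,1]$. For $f=(f_1,\dots,f_k)\in\mathcal F^k$, define
$$\mathcal R_P(f)=\mathbb E_P\,L(f_D(X),Y).$$
For reference weights $\mathbb P^*$, the discrimination-free price is
$$h^*(x)=\sum_d\mathbb P^*(d)\,\mathbb E[Y\mid X=x,D=d].$$

### 3.2 Data Settings

Fix $\epsilon>0$. Randomized response replaces each $D$ independently by a report $S$ with
$$\mathbb P(S=d\mid X,D,Y)=\bar\pi+\gamma\mathbf 1\{D=d\},$$
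where
$$\bar\pi=\frac1{k-1+e^\epsilon},\qquad \pi=e^\epsilon\bar\pi,\qquad \gamma=\pi-\bar\pi.$$
The noise rate is known. The constant of Zhang, Liu and Shi is
$$C_1=\frac{\pi+k-2}{k\pi-1}=\frac{1-\bar\pi}{\gamma}\in\Big[\frac1{2\gamma},\frac1\gamma\Big].$$

**Definition 3.1 (Private learner).** A randomized learner is *private* if changing one $D_i$, with all other data fixed, changes the probability of every output event by a factor at most $e^\epsilon$.

A learner that sees only $(X_i,S_i,Y_i)$ is private. The definition also covers other $\epsilon$-locally private mechanisms, and a trusted third party that holds the true attributes and releases a private model.

### 3.3 Inference Problem

All learners are *proper*: they return an element of $\mathcal F^k$. For $n$ independent records, the minimax excess risk is
$$\inf_{\hat f}\sup_{P\in\mathcal P}\Big(\mathbb E\,\mathcal R_P(\hat f)-\inf_{f\in\mathcal F^k}\mathcal R_P(f)\Big).$$
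We write $\mathcal E_{\rm true}(n)$, $\mathcal E_{\rm priv}(n)$ and $\mathcal E_{\rm RR}(n)$ when the infimum is over all learners, private learners, and learners using randomized response, respectively. Thus $\mathcal E_{\rm true}\le\mathcal E_{\rm priv}\le\mathcal E_{\rm RR}$.

With $k$ and $\epsilon$ fixed, define
$$\Delta_{\rm priv}(m,n)=\sup_{\text{problems}}\big[\mathcal E_{\rm priv}(n)-\mathcal E_{\rm true}(m)\big],$$
and define $\Delta_{\rm RR}$ in the same way.

## 4 The Cost of Privatized Sensitive Attributes

### 4.1 A Benchmark Reduction

**Algorithm 1: Enumeration and validation**

**Input:** a learner $\mathcal A$ for $m$ true records, and $n\ge2m$ privatized records.

1. Run $\mathcal A$, with one common random seed, on all $k^m$ assignments of attributes to the first $m$ records.
2. For each resulting $f$, average the corrected loss
$$\tilde L_f(X,S,Y)=\sum_{d=1}^k\frac{\mathbf 1\{S=d\}-\bar\pi}{\gamma}\,L(f_d(X),Y)$$
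over the remaining records.

**Output:** a candidate with the smallest average.

**Lemma 4.1.** *For every problem and $n\ge2m$,*
$$\mathcal E_{\rm RR}(n)\le\mathcal E_{\rm true}(m)+2C_1\sqrt{\frac{m\ln k}{n}}.$$

The VC dimension can therefore be replaced by the number of true records needed. We next show that it cannot be replaced by anything substantially smaller.

### 4.2 A Lower Bound for Every Private Learner

Fix an integer $s\ge1$ and $\kappa\in(0,1]$. Put
$$t=\tanh(\epsilon/2),\qquad \omega=\kappa(1-t)/8.$$
For $0<\beta\le\omega$, let $M=\lceil s/\beta^6\rceil$ and $\delta=\beta/\sqrt s$.

**Example (Sparse pricing).** Use the 0–1 loss and the class
$$\mathcal F=\{x\mapsto\operatorname{sgn}\langle a,x\rangle: a\in\mathbb R^M,\ \|a\|_2=1,\ \|a\|_0\le s\},$$
with $\operatorname{sgn}(0)=1$. Write $\sigma_d=(-1)^d$. For $\theta\in\{\pm1\}^M$, generate a record as follows, using independent draws.

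1. Draw a uniform sign $V$.
2. With probability $1/2$, set $X=V\delta\theta+G$ with $G\sim N(0,I_M)$. Call this a *dense* record. Otherwise set $X=V\theta_Je_J$ with $J$ uniform on $[M]$. Call this a *one-factor* record.
3. Draw $D$ so that $\sigma_D$ is a uniform sign and $D$ is uniform given $\sigma_D$.
4. Set $Y=\sigma_DV\xi$, where $\xi$ is a sign with mean $\kappa$.

Let $\mathcal P$ consist of these $2^M$ laws.

**Theorem 4.2.** *In this problem, suppose*
$$m\ge\max\{8s,\,32\ln(1/\omega)\},\qquad n\le\frac{\omega^2s}{72\,\beta^2\ln(1/\beta)}. \tag{1}$$
*Then*
$$\mathcal E_{\rm priv}(n)\ge\mathcal E_{\rm true}(m)+\kappa\omega\beta/2.$$
*If $\kappa=1$, then also $\mathcal E_{\rm true}(m)\le\beta$ for every $m$, and $\mathcal E_{\rm true}(m)\le\beta e^{-m/32}$ for $m\ge8s$.*

**Corollary 4.3.** *Fix $k\ge2$ and $\epsilon>0$.*

*(a) There are $c,m_0>0$, depending only on $\epsilon$, such that for $m\ge m_0$ and $n\ge2m$,*
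$$c\sqrt{\frac{m}{n\ln(n/m)}}\le\Delta_{\rm priv}(m,n)\le\Delta_{\rm RR}(m,n)\le2C_1\sqrt{\frac{m\ln k}{n}}.$$

*(b) Let $\nu>0$. Every problem with $\mathcal E_{\rm true}(n)=O(n^{-\nu})$ satisfies $\mathcal E_{\rm RR}(n)=O(n^{-\nu/(1+2\nu)})$.*

*(c) For each $\nu>0$, there is a single binary classification problem with*
$$\mathcal E_{\rm true}(n)=O(n^{-\nu}),\qquad \mathcal E_{\rm priv}(n)=\Omega\big((n\ln n)^{-\nu/(1+2\nu)}\big).$$

Taking $\nu=1/2$ gives the fourth-root rate in the abstract.

**Remark 1.** In the example, $D$ is independent of $X$, and
$$\mathbb P(D=d\mid X,Y)\ge\frac{1-\kappa}{k+1}.$$
Part (a) is proved with $\kappa=1/2$, so it needs neither rare groups nor a failure of overlap. Part (c) uses $\kappa=1$.

**Remark 2.** We make no claim about learners that may return dense classifiers in this example. If arbitrary losses and outcome spaces are allowed, however, dropping properness does not improve the worst case. Move $(X,Y)$ into the outcome, leave no features, and let a prediction be a sparse classifier scored by its 0–1 loss. Every predictor is then proper.

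### 4.3 Dependence on the Noise Rate

Theorem 4.2 covers a trusted third party, and its bound does not grow with $C_1$. A second construction recovers this factor for randomized response.

**Theorem 4.4.** *There is an absolute constant $c>0$ with the following property. Put $z=n\gamma^2/m$. If $m\ge64k$, $z\ge2$ and $\gamma\ln z\le c$, then some sparse linear classification problem satisfies*
$$\mathcal E_{\rm RR}(n)-\mathcal E_{\rm true}(m)\ge c\,C_1\sqrt{\frac{m}{n\ln z}}.$$

**Remark 3.** Suppose $\epsilon\le1$, $z\ge2$, and $m/k$ exceeds a sufficiently large absolute constant. If $\gamma\ln z>c$, then $C_1\le\ln(n/m)/c$, and Corollary 4.3(a) applies with privacy level $1$. Combining the two cases gives an absolute $c'>0$ such that
$$\Delta_{\rm RR}(m,n)\ge \frac{c'\,C_1\sqrt{m/n}}{\ln^{3/2}(n/m)}.$$
In this range, Lemma 4.1 is optimal up to logarithms jointly in $m,n,k$ and $\epsilon$.

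### 4.4 Estimating the Premium in Mean Square

Let $U:\mathcal P\to\mathbb H$ be a bounded map into a separable Hilbert space. Examples are a bounded premium $h^*(x)$, or the whole function $h^*$ in a fixed $L^2$ space. Let $\mathcal M_{\rm RR}(n)$ be the minimax value of $\mathbb E\|\hat U-U(P)\|^2$ under randomized response, over all $\mathbb H$-valued estimators.

Define $\mathcal M_\lambda(n)$ in the same way when all $(X_i,Y_i)$ are observed and each true $D_i$ is revealed independently with probability $\lambda$.

**Theorem 4.5.** *Suppose $\mathcal P$ is dominated and $P(D=d\mid X,Y)\ge\rho>0$ almost surely for all $d$ and $P\in\mathcal P$. Then, for every $n$,*
$$\mathcal M_{\lambda_+}(n)\le\mathcal M_{\rm RR}(n)\le\mathcal M_{\lambda_-}(n),\qquad \lambda_+=\frac{\gamma^2}{\pi},\quad\lambda_-=\frac{\gamma^2\rho}{\bar\pi+\gamma\rho}.$$

**Remark 4.** If $n\ge2m/\lambda_-$, the last experiment reveals at least $m$ attributes with probability at least $1-e^{-m/4}$. Consider the sparse pricing example with $\kappa=1/2$ and fixed $k,\epsilon$. There, $O(m)$ privatized records match $m$ true records for estimating every function of $\theta$ with values in a unit ball, up to an exponentially small term. Yet they do not suffice to choose an equally good sparse rule.

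## 5 Conclusion

For proper learning over arbitrary statistical models, the constant-factor cost in uniform convergence bounds does not extend to the minimax risk. Matching $m$ true records within $\alpha$ can require nearly $m/\alpha^2$ records, and no private mechanism avoids this cost.

Two questions remain open here. Corollary 4.3(a) leaves a factor $\sqrt{\ln(n/m)}$ between its bounds. Our examples also use restricted families $\mathcal P$, so they do not determine the worst case when $\mathcal P$ contains every distribution.

## Appendix A: Deferred Proofs

### A.1 Lemma 4.1 Proof

The corrected loss has expectation $\mathcal R_P(f)$ and lies in $[1-C_1,C_1]$. Condition on the first $m$ records and the seed. One candidate, $f^\circ$, is the output of $\mathcal A$ on the true attributes.

Write $\hat{\mathcal R}$ for the validation average. The selected rule satisfies
$$\mathcal R_P(\hat f)\le\hat{\mathcal R}(f^\circ)+\max_f\big(\mathcal R_P(f)-\hat{\mathcal R}(f)\big),$$
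where the maximum is over at most $k^m$ candidates. The first term has expectation $\mathcal R_P(f^\circ)$. By Hoeffding's lemma and the sub-Gaussian maximal inequality, the second has expectation at most
$$2C_1\sqrt{\frac{m\ln k}{2(n-m)}}\le2C_1\sqrt{\frac{m\ln k}{n}}.$$
Remove the conditioning, take the supremum of the excess risk over $P$, and optimize over $\mathcal A$. ∎

### A.2 A Selection Inequality

**Lemma A.1.** *Let $\theta\in\{\pm1\}^M$ be random, and let $a$ be a random $s$-sparse unit vector. Suppose $a_j$ is measurable with respect to a $\sigma$-field $\mathcal H_j$, and put $b_j=\mathbb E[\theta_j\mid\mathcal H_j]$. For every $u\ge0$,*
$$\mathbb E\langle a,\theta\rangle\le u\sqrt s+\Big(\sum_j\mathbb P(|b_j|>u)\Big)^{1/2}.$$

*Proof.* We have $\mathbb E\,a_j\theta_j=\mathbb E\,a_jb_j$ and $|b_j|\le1$. Moreover,
$$\sum_ja_jb_j\le u\|a\|_1+\|a\|_2\Big(\sum_j\mathbf 1\{|b_j|>u\}\Big)^{1/2}.$$
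Use $\|a\|_1\le\sqrt s$ and Jensen's inequality. ∎

### A.3 Theorem 4.2 Proof

**Step 1: Compute the risk.**

Let $\psi(u)=2\Phi(u)-1$, where $\Phi$ is the standard normal distribution function. Put $c_0=\psi'(0)\in(0.79,0.8)$. Define the odd function
$$g_\theta(a)=\psi(\delta\langle a,\theta\rangle)+\frac1M\sum_{j:a_j\ne0}\theta_j\operatorname{sgn}(a_j).$$
Its two terms are the expectations of $V\operatorname{sgn}\langle a,X\rangle$ on dense and one-factor records. If group $d$ uses the vector $a^d$, then
$$\mathcal R_\theta(f)=\frac12-\frac\kappa4\sum_d\mathbb P(D=d)\,g_\theta(\sigma_da^d). \tag{2}$$

Both terms of $g_\theta$ are maximized by any vector equal to $\theta_j/\sqrt s$ on $s$ coordinates. The maximum is $\psi(\beta)+s/M\le\beta$. Hence the optimal risk does not depend on $\theta$, and every rule has excess risk at most $\beta$.

Since $|\psi(u)-c_0u|\le|u|^3/6$ and $\beta\le\omega\le1/8$, every admissible $a$ satisfies
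$$\big|g_\theta(a)-c_0\delta\langle a,\theta\rangle\big|\le\beta^3/6+\beta^6\le\omega\beta/8. \tag{3}$$

**Step 2: Learn from true attributes.**

Collect the first $s$ distinct coordinates that appear in one-factor records. For each collected coordinate $j$, use its first record to set
$$w_j=\sigma_DYX_j/\sqrt s=\theta_j\xi/\sqrt s.$$
Set the other coordinates to zero. If fewer than $s$ coordinates appear, take $w=\pm e_1$ with a uniform sign. Return $a^d=\sigma_dw$.

Since $M\ge2s$, each record supplies a new coordinate with conditional probability at least $1/4$ until collection is complete. For $m\ge8s$, the Chernoff bound gives failure probability at most
$$\mathbb P(\operatorname{Bin}(m,1/4)<s)\le e^{-m/32}.$$
When $\kappa=1$, success gives an optimal rule. This proves the last assertions of the theorem.

For general $\kappa$, collection is independent of the signs $\xi$. Condition (1) therefore gives, for every $\theta$,
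$$\mathbb E\langle w,\theta\rangle\ge(\kappa-\omega)\sqrt s. \tag{4}$$

**Step 3: Bound what a private output reveals about one sign.**

Give $\theta$ the uniform prior, and fix a private learner and a coordinate $j$. Call a record a *hit* if $X=\pm e_j$. Let $\mathcal O_j$ be generated by:

- all coordinates of $\theta$ other than $\theta_j$;
- all pairs $(X_i,Y_i)$;
- the signs $V_i$ of the dense records;
- the attributes of all records other than hits.

Let $\mathcal H_j$ additionally contain the learner's output, and put $b_j=\mathbb E[\theta_j\mid\mathcal H_j]$.

On a hit, $(X,Y)$ is uniform on $\{\pm e_j\}\times\{\pm1\}$, whatever the value of $\theta_j$. The other one-factor records do not depend on $\theta_j$. Thus the posterior of $\theta_j$ given $\mathcal O_j$ is proportional to
$$\exp(\delta\theta_jT_j),\qquad T_j=\sum_{i\text{ dense}}V_iX_{ij}.$$
If there is no hit, $\mathcal O_j$ determines the learner's input, so $b_j=\tanh(\delta T_j)$.

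Suppose record $i$ is the only hit. Given $\mathcal O_j$ and $\theta_j$, the sign $\sigma_{D_i}Y_iX_{ij}=\theta_j\xi_i$ has mean $\kappa\theta_j$, because $\xi_i$ is independent of $(X_i,Y_i)$. Let $Q_+$ and $Q_-$ be the output laws given $\mathcal O_j$ and the two values of this sign. They do not depend on $\theta_j$.

These laws are mixtures over inputs differing only in $D_i$. Privacy gives $e^{-\epsilon}Q_-\le Q_+\le e^\epsilon Q_-$. With $\bar Q=(Q_++Q_-)/2$, we can therefore write
$$dQ_\pm=(1\pm\varphi)\,d\bar Q,\qquad|\varphi|\le t.$$
The output law given $\mathcal O_j$ and $\theta_j$ is $(1+\kappa\theta_j\varphi)\,d\bar Q$. Bayes' rule yields
$$b_j=\tanh\big(\delta T_j+\operatorname{artanh}(\kappa\varphi)\big),$$
with $\varphi$ evaluated at the output. Since $\tanh$ is 1-Lipschitz, whenever there is at most one hit,
$$|b_j|\le\kappa t+|\delta T_j|. \tag{5}$$

**Step 4: Count the exceptional coordinates.**

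Given $\theta$ and the number $n_1\le n$ of dense records, $\delta T_j$ has law $N(n_1\delta^2\theta_j,n_1\delta^2)$. By (1),
$$n\delta^2\le\frac{\omega^2}{72\ln(1/\beta)}\le\frac\omega2.$$
Consequently,
$$\mathbb P(|\delta T_j|>\omega)\le2\exp\Big(-\frac{\omega^2}{8n\delta^2}\Big)\le2\beta^9.$$
The probability of at least two hits is at most $n^2/(8M^2)$. Using (5), $n\le s/\beta^2$ and $s/\beta^6\le M\le2s/\beta^6$, we obtain
$$\sum_j\mathbb P(|b_j|>\kappa t+\omega)\le2M\beta^9+\frac{n^2}{8M}\le4\beta^3s+\frac{\beta^2s}{8}\le\omega^2s.$$
Lemma A.1 now shows that the private learner's vectors satisfy
$$\mathbb E\langle\sigma_da^d,\theta\rangle\le(\kappa t+2\omega)\sqrt s\quad\text{for every }d. \tag{6}$$

**Step 5: Compare the two learners.**

The right sides of (4) and (6) differ by $5\omega\sqrt s$. By (2) and (3), the private learner's prior-averaged risk exceeds the worst-case risk of the learner in Step 2 by at least
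$$\frac\kappa4\Big(5c_0\omega\beta-\frac{\omega\beta}{4}\Big)\ge\frac{\kappa\omega\beta}{2}.$$
The optimal risk is the same for every $\theta$, so the same gap holds for the minimax excess risks. ∎

### A.4 Corollary 4.3 Proof

**(a)** The upper bound is Lemma 4.1. For the lower bound, take
$$\kappa=\tfrac12,\qquad s=\lfloor m/8\rfloor,\qquad x=n/s\ge16,\qquad\beta=\frac{c'}{\sqrt{x\ln x}}.$$
Choose $0<c'\le\omega$ so that $72c'^2(1+\ln(1/c'))\le\omega^2$. Since
$$\ln(1/\beta)\le(1+\ln(1/c'))\ln x,$$
condition (1) holds once $m\ge32\ln(1/\omega)$. Also $x\le16n/m$ and $\ln x\le5\ln(n/m)$. Theorem 4.2 gives the claim.

**(b)** Apply Lemma 4.1 with $m=\lfloor n^{1/(1+2\nu)}\rfloor$, which is at most $n/2$ for large $n$.

**(c)** For each $s\ge1$, take the example with $\kappa=1$ and $\beta_s=\omega s^{-\nu}$. Form the disjoint union of their feature spaces and the union of their models. Let $\mathcal F$ contain the functions whose restriction to each component belongs to that component's class.

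One record identifies the component. Theorem 4.2 therefore gives
$$\mathcal E_{\rm true}(n)\le\omega(8/n)^\nu+\omega e^{-n/32}.$$
For $n\ge2$, choose $s=\lceil C(n\ln n)^{1/(1+2\nu)}\rceil$. If $C$ is large enough in terms of $\nu$ and $\epsilon$, then
$$n\le\frac{s^{1+2\nu}}{72\ln(s^\nu/\omega)},$$
which is the condition on $n$ in (1). Restricting to this component gives $\mathcal E_{\rm priv}(n)\ge\omega\beta_s/2$, as required. ∎

### A.5 Theorem 4.4 Proof

**Step 1: Construct a model whose signal cancels across groups.**

Let $A$ be a large absolute constant, fixed in Step 4, and assume $\gamma\ln z\le1/A$. Put
$$r=\lfloor k/2\rfloor,\qquad s=\lfloor m/(8r)\rfloor,\qquad M=\lceil Asz\ln z\rceil,\qquad\beta=\sqrt{s/M}.$$
Then $rs\ge m/16$, and for large $A$ we have $M\ge2s$ and $\gamma\le1/4$. Use the 0–1 loss and $s$-sparse linear classifiers on $\mathbb R^M$.

Label $2r$ of the groups by $(p,\sigma)\in[r]\times\{\pm1\}$. Let $D$ be uniform on these groups and independent of $X$. With equal probabilities, let $X$ be standard Gaussian or uniform on $\{\pm e_1,\dots,\pm e_M\}$. The parameters are $\theta^1,\dots,\theta^r\in\{\pm1\}^M$, and $Y$ is a sign with
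$$\mathbb E[Y\mid X,D=(p,\sigma)]=\sigma\,\eta_{\theta^p}(X).$$
Here $\eta_\theta(x)=\langle\theta,x\rangle$ on one-factor records and $\eta_\theta(x)=\psi(\langle\theta,x\rangle/\sqrt M)$ otherwise.

Two centered jointly Gaussian variables with correlation $u$ have sign correlation $H(u)=\arcsin(u)/\arcsin(1)$. Also $\psi(u)=\mathbb E\operatorname{sgn}(u+Z)$ for a standard normal $Z$. Hence group $(p,\sigma)$, using vector $a$, has risk $1/2-\tilde g_{\theta^p}(\sigma a)/4$, where
$$\tilde g_\theta(a)=H\Big(\frac{\langle a,\theta\rangle}{\sqrt{2M}}\Big)+\frac1M\sum_{j:a_j\ne0}\theta_j\operatorname{sgn}(a_j).$$
As before, $s$ correct signs with equal weights maximize both terms. Since $H'\ge0.63$ and $H(u)\le u$ on $[0,1]$, the group's excess risk lies between
$$\frac{\sqrt s-\langle\sigma a,\theta^p\rangle}{10\sqrt M}\quad\text{and}\quad\beta. \tag{7}$$

**Step 2: Learn from true attributes.**

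A one-factor record from pair $p$ reveals one coordinate of $\theta^p$ exactly. Until $s$ coordinates of $\theta^p$ are known, each record supplies a new one with conditional probability at least $1/(4r)$. The argument of Section A.3, Step 2, applied to each pair, gives
$$\mathcal E_{\rm true}(m)\le\beta e^{-m/(32r)}\le\beta e^{-4}<\beta/40. \tag{8}$$

**Step 3: Bound one likelihood ratio.**

The two groups in each pair have opposite signals. Therefore
$$\mathbb P(S=(p,\sigma),Y=y\mid X)=\frac q2\big(1+by\sigma\eta_{\theta^p}(X)\big),$$
where $q=\bar\pi+\gamma/(2r)$ and $b=\gamma/(2rq)$. For odd $k$, the remaining report has likelihood independent of the parameters. Since $2rq\in[2/3,1]$, we have $2q\le1/r$ and $b\le2\gamma\le1/2$.

Flip $\theta^p_j$, and write $\eta,\eta'$ for the original and altered functions. Since $\psi$ is 1-Lipschitz,
$$\mathbb E(\eta-\eta')^2\le4/M.$$
Let $\zeta$ be the log-likelihood ratio of one privatized record, original against altered, under the original law. It vanishes unless $S$ belongs to pair $p$, and $|\zeta|\le2b|\eta-\eta'|\le4b$. Thus
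$$\mathbb E\zeta^2\le\frac{16b^2}{rM}.$$
Bounding Kullback–Leibler divergence by chi-squared divergence also gives
$$0\le\mathbb E\zeta\le2q\,\mathbb E\frac{b^2(\eta-\eta')^2}{1-b^2\eta'^2}\le\frac{16b^2}{rM}.$$

The full-sample log-likelihood ratio $\Lambda_{pj}$ therefore has nonnegative mean, and its mean and variance are both at most
$$v=\frac{64n\gamma^2}{rM}\le\frac{1024}{A\ln z}.$$
For large $A$, $v\le1/4$. Bernstein's inequality, with $|\zeta-\mathbb E\zeta|\le16\gamma$, yields
$$\mathbb P(|\Lambda_{pj}|>1/2)\le2\exp\Big(-\frac1{32v+43\gamma}\Big)\le2z^{-A/65536}. \tag{9}$$

**Step 4: Apply the selection inequality.**

Since $M/s\le2Az\ln z$, we can fix $A$ so that the sum of (9) over $j$ is at most $s/16$ for every $z\ge2$.

Give all parameter signs the uniform prior. Given the data, the learner's seed and all other signs, the posterior mean of $\theta^p_j$ has absolute value $|\tanh(\Lambda_{pj}/2)|$. Lemma A.1 with $u=1/4$ shows that the vector $a$ returned for group $(p,\sigma)$ satisfies
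$$\mathbb E\langle\sigma a,\theta^p\rangle\le\sqrt s/2.$$
By (7), $\mathcal E_{\rm RR}(n)\ge\beta/20$. Subtracting (8) leaves at least $\beta/40$. Finally,
$$\beta\ge\frac1{\sqrt{2Az\ln z}}\ge\frac{C_1}{\sqrt{2A}}\sqrt{\frac{m}{n\ln z}}.$$
Taking $c=\min\{1/A,\,1/(40\sqrt{2A})\}$ proves the theorem. ∎

### A.6 Theorem 4.5 Proof

**Step 1: Compare the reports for one record.**

Fix a finitely supported prior on $\mathcal P$, so that $U=U(P)$ is random. Let $\mathcal G$ be generated by all $(X_l,Y_l)$ and by reports of either type for the records other than $i$. Put
$$p_d=\mathbb P(D_i=d\mid\mathcal G),\qquad v_d=\mathbb E\big[(U-\mathbb E[U\mid\mathcal G])\mathbf 1\{D_i=d\}\mid\mathcal G\big].$$
Then $\sum_dv_d=0$. Also $p_d\in[\rho,1]$, because $p_d$ is a posterior average of $P(D=d\mid X_i,Y_i)$.

Revealing $D_i$ with probability $\lambda$ reduces the conditional Bayes risk, on average, by
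$$\lambda\sum_d\frac{\|v_d\|^2}{p_d}.$$
Revealing $S_i$ reduces it by
$$\sum_d\frac{\|\gamma v_d\|^2}{\bar\pi+\gamma p_d}=\sum_d\frac{\gamma^2p_d}{\bar\pi+\gamma p_d}\cdot\frac{\|v_d\|^2}{p_d}.$$
The first factor on the right increases with $p_d$, so it lies in $[\lambda_-,\lambda_+]$.

**Step 2: Replace the reports one at a time.**

Step 1 holds whichever types of report are used for the other records. Applying it $n$ times proves both inequalities of the theorem for the Bayes risks, under every finitely supported prior.

**Step 3: Pass to minimax risks.**

In each experiment, choose a probability measure $Q$ dominating the data laws. By Jensen's inequality and projection, it suffices to consider deterministic estimators with values in a closed ball containing $U(\mathcal P)$. These form a weakly compact convex subset of $L^2(Q;\mathbb H)$.

Each risk is convex and, by Fatou's lemma, norm lower semicontinuous. It is therefore weakly lower semicontinuous. The averaged risk is affine and continuous in the prior under total variation. Sion's (1958) theorem allows the infimum and supremum to be exchanged under these conditions. Each minimax risk thus equals the supremum of its Bayes risks over finitely supported priors, and Step 2 completes the proof. ∎
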